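# An elementary proof for the minimum discrepancy estimator with Fourier transform in sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the main theorem of Weng and Yin (2022). It states that the Fourier transform inverse regression estimator is consistent, asymptotically normal, and efficient in the minimum discrepancy sense, and that its dimension test statistic has a chi-squared limit. The setting is that of the original: fixed frequencies, finite fourth moments, nonsingular predictor and limiting covariance matrices, a consistently estimated weight, and the true dimension. The proof handles the rank constraint with one matrix identity and the normal equations of least squares. It needs neither the theory of overparameterized models nor the manifold structure of fixed-rank matrices.

*Key words and phrases:* Fourier transform; Minimum discrepancy; Normal equations; Rank constraint; Sufficient dimension reduction.

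## 1. Introduction

A regression with many predictors is much easier to model and to display when the response depends on only a few linear combinations of them. Sufficient dimension reduction (SDR; Li 1991; Cook 1996) looks for these combinations without specifying a model. For a response $\mathbf Y\in\mathbb R^q$ and a predictor $\mathbf X\in\mathbb R^p$, its target is the central subspace $\mathcal S_{\mathbf Y|\mathbf X}$, the smallest space $\mathrm{Span}(\beta)$ such that $\mathbf Y$ and $\mathbf X$ are independent given $\beta^T\mathbf X$.

Sliced inverse regression (Li, 1991) estimates this space from the means of $\mathbf X$ within slices of the response. Cook and Ni (2005) recast the method as a weighted low-rank fit and identified the best weight. Zhu, Zhu, and Wen (2010) and Weng and Yin (2018) replaced slicing with a Fourier transform (FT). Weng and Yin (2022) combined the two ideas in the FT inverse regression estimator (FT-IRE), whose large-sample behavior is the subject of their main result, Theorem 2.

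The obstacle in proving that theorem is that the two factors of a low-rank matrix are not identifiable. Like Cook and Ni (2005), Weng and Yin (2022) rely on Shapiro's (1986) theory of overparameterized models. Other routes appear in the literature on matrix rank. Cragg and Donald (1997) established the chi-squared limit, and Al-Sadoon (2017) treated rank statistics through estimators of null spaces. Bura et al. (2018) analyzed reduced-rank M-estimators by constructing a local chart and applying a general M-estimation theorem in it. The closest work, and the most direct derivation we know, is Portier and Delyon (2014). They use the fact that matrices of a fixed rank form a submanifold, describe it by local equations with a full-rank Jacobian, and linearize the Lagrangian first-order condition. Approximating a constraint set by its tangent goes back at least to Chernoff (1954).

In this paper, we prove the theorem directly. The argument is simpler in three respects. First, it requires no chart, local defining equation, Lagrange multiplier, or implicit function theorem. Second, it never shows that a factor, a Jacobian, or a criterion process converges, and a random weight needs no separate treatment. Third, the identity that proves consistency of the subspace also linearizes the rank constraint in one further line. Beyond linear algebra and basic facts about normal vectors, we use only the law of large numbers, the central limit theorem, and the Slutsky and continuous mapping theorems. The contribution is this argument; the conclusions are already known.

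Section 2 defines the estimator and states the results. Section 3 records two consequences for other weights, and Section 4 is a brief discussion. Complete proofs are in the Supplementary Material that follows Section 4.

## 2. The Optimal Estimator

In this section, we write the FT-IRE as a low-rank approximation to a matrix of regression slopes, and then state its properties.

### 2.1 FT via Least Squares

Throughout, $\mathbf X$ has mean $\boldsymbol\mu$ and nonsingular covariance matrix $\Sigma$, and $(\mathbf y_k,\mathbf x_k)$, for $k=1,\dots,n$, are independent copies of $(\mathbf Y,\mathbf X)$. The frequencies $\boldsymbol\omega_1,\dots,\boldsymbol\omega_m\in\mathbb R^q$ are fixed. If they are drawn independently of the data, we condition on them. Put

$$
g(\mathbf y)=\big(\cos\boldsymbol\omega_1^T\mathbf y,\ \sin\boldsymbol\omega_1^T\mathbf y,\ \dots,\ \cos\boldsymbol\omega_m^T\mathbf y,\ \sin\boldsymbol\omega_m^T\mathbf y\big)^T .
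$$

The $p\times 2m$ FT matrix and its sample version are

$$
\xi=\Sigma^{-1}\mathrm E\{(\mathbf X-\boldsymbol\mu)g(\mathbf Y)^T\},\qquad
\hat\xi=\hat\Sigma^{-1}\frac1n\sum_{k=1}^n(\mathbf x_k-\bar{\mathbf x})g(\mathbf y_k)^T,
$$

where $\hat\Sigma=n^{-1}\sum_k(\mathbf x_k-\bar{\mathbf x})(\mathbf x_k-\bar{\mathbf x})^T$. These are the population and sample slopes in the regression of $g(\mathbf Y)$ on $\mathbf X$. The population residual is

$$
\boldsymbol\epsilon=g(\mathbf Y)-\mathrm Eg(\mathbf Y)-\xi^T(\mathbf X-\boldsymbol\mu).
$$

Let $\mathcal S_\xi=\mathrm{Span}(\xi)$ and $d=\mathrm{rank}(\xi)$, and write $\xi=\beta\nu$ with $\beta\in\mathbb R^{p\times d}$ and $\nu\in\mathbb R^{d\times2m}$. The usual linearity and coverage conditions give $\mathcal S_\xi=\mathcal S_{\mathbf Y|\mathbf X}$. They play no other role here.

### 2.2 The Minimum Discrepancy Function

For $p\times2m$ matrices $H_1,H_2$ and a symmetric positive definite matrix $V$ of order $2pm$, let

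$$
\langle H_1,H_2\rangle_V=\mathrm{vec}(H_1)^TV\,\mathrm{vec}(H_2),
$$

with norm $\|\cdot\|_V$. The Frobenius norm is $\|\cdot\|$. Given a possibly random weight $V_n$, let $(\hat\beta,\hat\nu)$ minimize

$$
F_d(B,C;V_n)=\|\hat\xi-BC\|_{V_n}^2,\qquad B\in\mathbb R^{p\times d},\ C\in\mathbb R^{d\times2m},
\tag{2.1}
$$

and let $\hat F_d$ be the minimum value.

The products $BC$ form the closed set of matrices of rank at most $d$, so a minimizer exists whenever $V_n$ is positive definite. Requiring $B^TB=I_d$ does not change this set. Our results hold for any measurable choice of minimizer. Estimators may be defined arbitrarily on events whose probability tends to zero, such as the event that $\hat\Sigma$ is singular.

### 2.3 Properties of the FT-IRE

Theorems 1 and 2 carry the same numbers as in Weng and Yin (2022). The first determines the weight.

**Theorem 1.** *If $\mathrm E\|\mathbf X\|^4<\infty$, then*

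$$
\sqrt n\,\mathrm{vec}(\hat\xi-\xi)\xrightarrow{D}N(0,\Gamma),\qquad
\Gamma=\mathrm{Cov}\{\mathrm{vec}[\Sigma^{-1}(\mathbf X-\boldsymbol\mu)\boldsymbol\epsilon^T]\}.
$$

The FT-IRE uses $V_n=\hat\Gamma^{-1}$, where $\hat\Gamma$ is a consistent covariance estimate. In the minimum discrepancy literature (Shapiro, 1986; Cook and Ni, 2005), *asymptotically efficient* means having the smallest asymptotic covariance matrix, in the positive semidefinite order, among

(a) all estimators $\hat\beta\hat\nu$ from (2.1) whose weights converge in probability to a positive definite matrix.

We prove this, and also include competitors of the kind used in best asymptotically normal estimation (Ferguson, 1958):

(b) all estimators $\psi(\hat\xi)$, where $\psi$ is differentiable at $\xi$ and fixes every matrix of rank at most $d$ near $\xi$.

Let $\Pi$ and $\hat\Pi$ be the $p\times p$ orthogonal projections onto $\mathcal S_\xi$ and $\mathrm{Span}(\hat\beta)$.

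**Theorem 2.** *Suppose that $\mathrm E\|\mathbf X\|^4<\infty$, that $\Gamma$ is nonsingular, and that $\hat\Gamma\to\Gamma$ in probability. Let $(\hat\beta,\hat\nu)$ minimize $F_d(B,C;\hat\Gamma^{-1})$, where $d=\mathrm{rank}(\xi)$. Put $V=\Gamma^{-1}$ and $\Delta=(\nu^T\otimes I_p,\ I_{2m}\otimes\beta)$. Then:*

1. *$\sqrt n\,\mathrm{vec}(\hat\beta\hat\nu-\beta\nu)\xrightarrow{D}N\{0,\Delta(\Delta^TV\Delta)^-\Delta^T\}$, and $\mathrm{vec}(\hat\beta\hat\nu)$ is asymptotically efficient relative to both (a) and (b).*
2. *$n\hat F_d\xrightarrow{D}\chi^2_{(p-d)(2m-d)}$.*
3. *$\mathrm{Span}(\hat\beta)$ is consistent for $\mathcal S_\xi$. In fact, $\|\hat\Pi-\Pi\|=O_p(n^{-1/2})$.*

Here $\chi^2_0$ is the point mass at zero. Weng and Yin (2022) also require $\Gamma$ to be nonsingular, as they note after their theorem. We do not assume that $\boldsymbol\epsilon$ and $\mathbf X$ are independent.

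### 2.4 The Estimator as a Projection

Define the linear space

$$
\mathcal T=\{A_1\xi+\xi A_2:\ A_1\in\mathbb R^{p\times p},\ A_2\in\mathbb R^{2m\times2m}\},
$$

and let $P_V$ be the orthogonal projection onto $\mathcal T$ in the inner product $\langle\cdot,\cdot\rangle_V$. The next lemma reduces Theorem 2 to the projection of a normal vector.

**Lemma 1.** *Let $\xi$ be any $p\times 2m$ matrix of rank $d$, and let $\hat\xi$ be any estimator with $\hat\xi-\xi=O_p(n^{-1/2})$. Suppose that the symmetric matrices $V_n$ converge in probability to a positive definite $V$. Then a minimizer of (2.1) satisfies $\|\hat\Pi-\Pi\|=O_p(n^{-1/2})$ and*

$$
\hat\beta\hat\nu-\xi=P_V(\hat\xi-\xi)+o_p(n^{-1/2}).
\tag{2.2}
$$

The proof splits $\hat\xi-\xi$ into the estimation error and the residual. The rank constraint puts the error almost in $\mathcal T$, and the normal equations make the residual almost orthogonal to $\mathcal T$.

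Portier and Delyon (2014, Proposition 2 of the arXiv version) obtain (2.2) for general submanifolds. The ingredients of our proof also have precedents. The space $\mathcal T$ is the familiar tangent space of fixed-rank matrices (see, e.g., Helmke and Shayman, 1995), although we never use that fact. Inequality (S.2) below is a bound of Wedin's (1972) type. That inequality and a second-order bound of the kind given by (S.3) are used in low-rank matrix recovery (Wei et al., 2016, Section 4). We prove both where they are needed.

## 3. Suboptimal Estimators

Because Lemma 1 allows any positive definite limiting weight, it also applies to other estimators of Weng and Yin (2022). This section is not needed for Theorem 2.

### 3.1 Degenerated and Special Estimators

Put $\Phi=V^{1/2}\Delta$ and $\Omega=V^{1/2}\Gamma V^{1/2}$. Let $Q_\Phi$ be the ordinary orthogonal projection onto $\mathrm{Span}(\Phi)^\perp$.

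**Corollary 1.** *Suppose that $\mathrm E\|\mathbf X\|^4<\infty$ and that $V_n$ converges in probability to a positive definite $V$. Then $\mathrm{Span}(\hat\beta)$ is consistent for $\mathcal S_\xi$, and*

$$
n\hat F_d\xrightarrow{D}\sum_{k=1}^{(p-d)(2m-d)}\lambda_kC_k,
$$

*where the $C_k$ are independent $\chi^2_1$ variables and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $Q_\Phi\Omega Q_\Phi$.*

The special estimator is the case $V_n=I_{2m}\otimes\hat\Sigma$. The degenerated estimator inverts diagonal blocks of $\hat\Gamma$, and is covered when the corresponding blocks of $\Gamma$ are nonsingular.

### 3.2 Robust Estimator

The robust estimator follows an idea of Ni and Cook (2007). Its weight is $V_n=(I_{2m}\otimes\hat\Sigma)\hat\Lambda^{-1}(I_{2m}\otimes\hat\Sigma)$, where $\hat\Lambda$ estimates

$$
\Lambda=\mathrm{Cov}\big(\mathrm{vec}[(\mathbf X-\boldsymbol\mu)\{g(\mathbf Y)-\mathrm Eg(\mathbf Y)\}^T]\big).
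$$

**Corollary 2.** *Suppose that $\mathrm E\|\mathbf X\|^2<\infty$, that $\Lambda$ is nonsingular, and that $\hat\Lambda\to\Lambda$ in probability. With this weight, $\mathrm{Span}(\hat\beta)$ is consistent for $\mathcal S_\xi$ and $n\hat F_d\xrightarrow{D}\chi^2_{(p-d)(2m-d)}$.*

## 4. Discussion

The theories of Shapiro (1986) and Portier and Delyon (2014) apply to general smooth constraints. The rank constraint has a feature that makes this generality unnecessary: it is preserved by left and right multiplication. Through the fitted matrix there are therefore straight lines of competitors, and along each line the discrepancy is a quadratic polynomial in one variable. The limiting directions of these lines span $\mathcal T$.

Our results concern fixed $p$ and $m$, the true dimension $d$, and a positive definite limiting weight. Efficiency is relative to the classes in Section 2.3, and is not a claim about the semiparametric bound for the central subspace.

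## Supplementary Material

### S1. Proof of Theorem 1

Substitute $g(\mathbf y_k)=\mathrm Eg(\mathbf Y)+\xi^T(\mathbf x_k-\boldsymbol\mu)+\boldsymbol\epsilon_k$ in the definition of $\hat\xi$. This gives

$$
\sqrt n(\hat\xi-\xi)=\hat\Sigma^{-1}\Big\{\frac1{\sqrt n}\sum_{k=1}^n(\mathbf x_k-\boldsymbol\mu)\boldsymbol\epsilon_k^T-\sqrt n(\bar{\mathbf x}-\boldsymbol\mu)\bar{\boldsymbol\epsilon}^T\Big\}.
$$

The summands have mean zero by the definition of $\xi$. They have finite variance because $g$ is bounded and $\mathrm E\|\mathbf X\|^4<\infty$. The second term in braces is $o_p(1)$ because $\mathrm E\boldsymbol\epsilon=0$. Since $\hat\Sigma\to\Sigma$ in probability, the central limit theorem and Slutsky's theorem finish the proof. $\square$

### S2. Proof of Lemma 1

Write $M=\hat\beta\hat\nu$ for the fit, $U=M-\xi$ for the error, and $R=\hat\xi-M$ for the residual. Because $\xi$ is a competitor in (2.1), we have $\|R\|_{V_n}\le\|\hat\xi-\xi\|_{V_n}$. The limit $V$ is positive definite, so $R=O_p(n^{-1/2})$, and hence $U=O_p(n^{-1/2})$.

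*The subspace.* Since $\hat\Pi M=M$,

$$
(I-\hat\Pi)U=(\hat\Pi-I)\xi.
\tag{S.1}
$$

Let $\xi^+$ be the Moore–Penrose inverse, so that $\xi\xi^+=\Pi$. Multiplying (S.1) on the right by $\xi^+$ gives $\|(I-\hat\Pi)\Pi\|\le\|U\xi^+\|$. Because $\mathrm{tr}\,\hat\Pi\le d=\mathrm{tr}\,\Pi$,

$$
\|\hat\Pi-\Pi\|^2\le2d-2\,\mathrm{tr}(\hat\Pi\Pi)=2\|(I-\hat\Pi)\Pi\|^2\le2\|U\xi^+\|^2.
\tag{S.2}
$$

Thus $\|\hat\Pi-\Pi\|=O_p(n^{-1/2})$.

*The error.* Rearranging (S.1) gives

$$
U=\big\{(\hat\Pi-I)\xi+\xi(\xi^+U)\big\}+(\hat\Pi-\Pi)U.
\tag{S.3}
$$

The term in braces lies in $\mathcal T$, and the last term is $O_p(n^{-1})$. Hence $(I-P_V)U=O_p(n^{-1})$.

*The residual.* Fix nonrandom $A_1$ and $A_2$. For every real $t$, the matrices $(I+tA_1)M$ and $M(I+tA_2)$ have rank at most $d$. The quadratics $\|R-tA_1M\|_{V_n}^2$ and $\|R-tMA_2\|_{V_n}^2$ are therefore minimized at $t=0$, so

$$
\langle R,\ A_1M+MA_2\rangle_{V_n}=0.
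$$

Now $\sqrt nR=O_p(1)$, while $M\to\xi$ and $V_n\to V$ in probability. Consequently,

$$
\langle\sqrt nR,\ A_1\xi+\xi A_2\rangle_V=o_p(1).
$$

Applying this to each member of a fixed $V$-orthonormal basis of $\mathcal T$ gives $P_VR=o_p(n^{-1/2})$.

Finally, $\hat\xi-\xi=U+R$, so

$$
U-P_V(\hat\xi-\xi)=(I-P_V)U-P_VR=o_p(n^{-1/2}).\qquad\square
$$

### S3. Proof of Theorem 2

Part 3 follows from Theorem 1 and Lemma 1. Let $G$ be a random matrix with $\mathrm{vec}(G)\sim N(0,\Gamma)$. The same two results give

$$
\sqrt n(\hat\beta\hat\nu-\xi)\xrightarrow{D}P_VG,\qquad
n\hat F_d=\|\sqrt n(\hat\xi-\hat\beta\hat\nu)\|_{V_n}^2\xrightarrow{D}\|(I-P_V)G\|_V^2.
\tag{S.4}
$$

*The space $\mathcal T$.* The range of $\Delta$ consists of all vectors $\mathrm{vec}(B\nu+\beta C)$. Both $\beta$ and $\nu$ have rank $d$, so every $B$ has the form $A_1\beta$ and every $C$ has the form $\nu A_2$. Hence $\mathrm{Span}(\Delta)=\mathrm{vec}(\mathcal T)$.

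Choose bases of $\mathbb R^p$ and $\mathbb R^{2m}$ in which $\xi=\left(\begin{smallmatrix}I_d&0\\0&0\end{smallmatrix}\right)$. In these bases, $\mathcal T$ consists of the matrices whose lower right block is zero. Its codimension is therefore $(p-d)(2m-d)$.

*The limit laws.* Put $\Phi=V^{1/2}\Delta$, $Q_\Phi=I-\Phi(\Phi^T\Phi)^-\Phi^T$, and $\mathbf z=V^{1/2}\mathrm{vec}(G)$. The map $H\mapsto V^{1/2}\mathrm{vec}(H)$ turns $\langle\cdot,\cdot\rangle_V$ into the usual inner product and sends $\mathcal T$ onto $\mathrm{Span}(\Phi)$. Thus

$$
V^{1/2}\mathrm{vec}(P_VG)=(I-Q_\Phi)\mathbf z,\qquad
V^{1/2}\mathrm{vec}\{(I-P_V)G\}=Q_\Phi\mathbf z.
\tag{S.5}
$$

Since $V=\Gamma^{-1}$, the vector $\mathbf z$ is standard normal. Hence $\|Q_\Phi\mathbf z\|^2\sim\chi^2_{(p-d)(2m-d)}$, which proves part 2. Also, $P_VG$ is independent of $(I-P_V)G$, and $\mathrm{vec}(P_VG)$ is centered normal with covariance matrix

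$$
V^{-1/2}(I-Q_\Phi)V^{-1/2}=\Delta(\Delta^TV\Delta)^-\Delta^T.
$$

*Efficiency.* We use the Gauss–Markov argument. Every competitor equals $\xi+L(\hat\xi-\xi)+o_p(n^{-1/2})$ for a nonrandom linear map $L$ that is the identity on $\mathcal T$. In class (a), Lemma 1 gives $L=P_W$, where $W$ is the limiting weight. In class (b), $L$ is the derivative of $\psi$ at $\xi$. It fixes $A_1\xi$ and $\xi A_2$ because $\psi$ fixes $\xi+tA_1\xi$ and $\xi+t\xi A_2$ for small $t$.

In either case, the competitor's scaled error converges in distribution to

$$
LG=P_VG+L(I-P_V)G.
$$

The two summands are independent, so $\mathrm{Cov}\{\mathrm{vec}(LG)\}-\mathrm{Cov}\{\mathrm{vec}(P_VG)\}$ is positive semidefinite. This completes part 1. $\square$

### S4. Proofs of Corollaries 1 and 2

For Corollary 1, consistency follows from Theorem 1 and Lemma 1. Relations (S.4) and (S.5) hold for every positive definite $V$, now with $\mathbf z\sim N(0,\Omega)$. The limit of $n\hat F_d$ is thus the squared length of a $N(0,Q_\Phi\Omega Q_\Phi)$ vector. This covariance matrix has rank at most $(p-d)(2m-d)$, and diagonalizing it gives the result.

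For Corollary 2, put $\phi=\Sigma\xi$, $\hat\phi=\hat\Sigma\hat\xi$, and $\mathbf u_k=g(\mathbf y_k)-\mathrm Eg(\mathbf Y)$. Then

$$
\hat\phi=\frac1n\sum_{k=1}^n(\mathbf x_k-\boldsymbol\mu)\mathbf u_k^T-(\bar{\mathbf x}-\boldsymbol\mu)\bar{\mathbf u}^T.
$$

The $\mathbf u_k$ are bounded, so second moments of $\mathbf X$ suffice for $\sqrt n\,\mathrm{vec}(\hat\phi-\phi)\xrightarrow{D}N(0,\Lambda)$. Moreover, $\phi$ has rank $d$, and

$$
F_d(B,C;V_n)=\|\hat\phi-\hat\Sigma BC\|^2_{\hat\Lambda^{-1}}.
$$

Thus $(\hat\Sigma\hat\beta,\hat\nu)$ minimizes (2.1) with $\hat\phi$ in place of $\hat\xi$ and weight $\hat\Lambda^{-1}$. Sections S2 and S3, applied to $(\hat\phi,\phi,\Lambda)$, give the chi-squared limit and show that $\hat\Sigma\hat\beta\hat\nu\to\Sigma\xi$ in probability. Hence $\hat\beta\hat\nu\to\xi$ in probability. Inequality (S.2), whose derivation is purely algebraic, now gives $\hat\Pi\to\Pi$ in probability. $\square$
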